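\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{asm}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\xo}{x^{\circ}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\blacksquare$}

\title{The Optimal Almost Sure Rate of Distributed Convex Optimization\\ with Imperfect State Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed number of agents minimize a weighted sum of Lipschitz convex functions on $\R^d$ that has a minimizer. In each round an agent sees one subgradient at its current state and one weighted average of its neighbors' states, corrupted by martingale difference noise of bounded variance. We show that, over uniformly connected time-varying networks, the best almost sure rate for the optimality gap of the current states is exactly of order $t^{-1/2}$, with no iterated logarithm. The rate is attained by a randomized algorithm whose states converge to the minimizer of least norm. The agents know their number, their own indices and cost weights, and bounds on the noise and the connectivity. The mixing matrices are unknown, only row-stochastic, and may depend on the states. Conversely, every algorithm fails to beat this order, with probability one, on some symmetric network with Gaussian noise. The two bounds agree up to a factor polynomial in the number of agents and the dimension. They extend to fading links, growing noise and growing connectivity windows when $t$ is replaced by an explicit clock.
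\end{abstract}

\section{Introduction}

Many tasks in sensing, control and learning ask a group of agents to minimize a weighted sum of convex functions, each available to one agent only. When the agents observe one another through sensors, analog channels or random quantizers, what reaches an agent is a noisy average of its neighbors' decisions. Such a system is run once and its decisions are in use throughout. We therefore want guarantees that hold along almost every trajectory and at all late times.

The usual remedy for the noise is to damp what is received~\cite{SN,RTM}. Our starting point is the work of Reisizadeh, Gokhale, Touri and Mohajer~\cite{RGTM} on the two-time-scale recursion
\begin{equation}\label{eq:tts}
x_i(t+1)=(1-\beta(t))x_i(t)+\beta(t)\hat x_i(t)-\alpha(t)g_i(x_i(t)),
\end{equation}
where $\hat x_i(t)$ is the noisy average and $g_i$ is a local subgradient. They give step-size conditions under which~\eqref{eq:tts} converges almost surely to a minimizer, provided that the weights of the objective form a left eigenvector of every mixing matrix. Their theorem has no rate. For smooth strongly convex costs, the same recursion has mean-square error $O(t^{-1/2})$~\cite{RTM}, which corresponds to a distance of order $t^{-1/4}$.

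Later methods exchange auxiliary variables along with the states. Zhao and Liu~\cite{ZL} obtain mean-square and almost sure rates for gradient tracking with inexact communication and smooth strongly convex costs. For such costs and a fixed row-stochastic matrix, Wang, Wang and Cao~\cite{WWC} prove almost sure convergence and an expected gap close to $t^{-1/3}$. Liang, Song and Yuan~\cite{LSY} handle time-varying row-stochastic matrices when the links are noiseless. On the negative side, Chen, Wang, Chen and Yin~\cite{CWCY} determine how fast connectivity may deteriorate before linear consensus protocols fail in mean square. We know of no result that determines the best almost sure rate in the model of~\cite{RGTM}.

In this paper we determine that rate, over all algorithms. We keep the observations of~\cite{RGTM}: only states are shared, and subgradients are available only at the current state. We allow the agents memory and private coins, and we assume that they know their number, their own indices and cost weights, and bounds on the noise and the connectivity. For $L$-Lipschitz convex costs, noise variance $\gamma$, nonzero mixing weights at least $\eta\le 1/3$ and connectivity period $B$, the optimal almost sure guarantee on the gap is
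\[
\frac{LB}{\eta}\sqrt{\frac{\gamma}{t}},
\]
up to a factor that depends only on the number of agents and the dimension. No common eigenvector is needed. This rate is faster than the $\sqrt{\ln\ln t/t}$ at which an agent learns a \emph{motionless} neighbor's state by averaging its observations.

The difficulty is that a state is at once a decision, a message and a query point. Our agents encode bits in displacements of size $t^{-1/2}$ around a common base point. This yields only a constant number of unreliable bits each time $t$ doubles, and we show that these suffice to minimize the cost near the base point. If the minimizer is not nearby, the attempt produces a much longer segment of good decisions. Its endpoints form a stronger signal, which pays for a search over a larger region. A final test restores agreement after errors, and it causes only finitely many large excursions.

Several ingredients are classical. Signaling through decisions goes back to Witsenhausen~\cite{Wit}. Checking and rewinding a noisy conversation is due to Schulman~\cite{Sch}; see~\cite{RS} for coding over networks. The bit complexity of convex optimization was first studied by Tsitsiklis and Luo~\cite{TL}. We use coarsely rounded cuts as in Vempala, Wang and Woodruff~\cite{VWW}, the shallow-cut ellipsoid method~\cite{GLS}, and the accuracy certificates of~\cite{NOR}. The converse is a second moment argument. We prove the versions that we need.

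Section~\ref{sec:form} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:pre} collects three lemmas, whose proofs are in the Appendix. Sections~\ref{sec:up}--\ref{sec:prop} prove the results, and Section~\ref{sec:con} lists what remains open.

{\bf Notation}. We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices), and $\Ball(x,\rho)$ is the closed ball with center $x$ and radius $\rho$. The first coordinate vector of $\R^d$ is $u_1$. Ties are always broken by a fixed rule common to all agents.

\section{Problem Formulation}\label{sec:form}

We first specify what an algorithm may use, and then give the assumptions.

\subsection{Problem Statement}

There are $n\ge2$ agents with costs $f_i:\R^d\to\R$. They wish to minimize $f=\sum_i r_if_i$, where $r$ is a given stochastic vector. In round $t\ge1$, agent $i$ holds a state $x_i(t)\in\R^d$ and observes
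\begin{equation}\label{eq:obs}
g_i(x_i(t))\qquad\text{and}\qquad \hat x_i(t)=\sum_{j=1}^nW_{ij}(t)x_j(t)+e_i(t).
\end{equation}
Here $g_i$ is a fixed Borel selection of $\partial f_i$, the matrix $W(t)$ is nonnegative and row-stochastic, and $e_i(t)$ is noise.

An \emph{algorithm} chooses $x_i(t+1)$ as a measurable function of the observations of agent $i$ up to round $t$ and of its private coin tosses. Each toss is independent of everything that precedes it. The recursion~\eqref{eq:tts} is an algorithm in this sense. The matrix $W(t)$ may depend on the whole past and on the current states. We let $\F_t$ be generated by the entire history up to and including the states and the matrix of round $t$.

\subsection{Assumptions}

The rounds are partitioned into consecutive deterministic \emph{windows} $I_1,I_2,\dots$ of lengths $B_1,B_2,\dots$. We are also given positive numbers $\eta_k,\gamma_k$ with $\sup_k\eta_k^2/\gamma_k<\infty$. Agent $i$ knows these three sequences, the round number, $n$, $d$, $i$ and $r_i$. It is told nothing else. The first two assumptions need only hold for all $k$ beyond some deterministic index, which may be unknown.

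\begin{asm}[Noise]\label{a:noise}
For $i\in[n]$ and $t\in I_k$, we have $\E[e_i(t)\mid\F_t]=0$ and $\E[\|e_i(t)\|^2\mid\F_t]\le\gamma_k$.
\end{asm}

\begin{asm}[Connectivity]\label{a:graph}
Almost surely, every nonempty $S\subsetneq[n]$ satisfies
\[
\sum_{t\in I_k}\sum_{i\in S}\sum_{j\notin S}W_{ij}(t)\ge\eta_k.
\]
\end{asm}

\begin{asm}[Objective]\label{a:f}
Each $f_i$ is convex and $L$-Lipschitz, and $f$ attains its minimum $f^\star$.
\end{asm}

Let $\xo$ be the minimizer of $f$ of least norm. The results are stated in terms of the \emph{clock}
\begin{equation}\label{eq:clock}
\kappa_k=\frac{\eta_k^2}{\gamma_kB_k},\qquad \tau_k=\sum_{l=1}^k\kappa_l,\qquad \tau(t)=\tau_k\quad\text{for }t\in I_k .
\end{equation}
Its increments are bounded by $\bar\kappa=\sup_k\kappa_k<\infty$. For constant parameters, $\tau(t)\sim\eta^2t/(\gamma B^2)$.

\section{Main Results}\label{sec:main}

We begin with the achievable rate and its converse. We then specialize both to uniformly connected networks.

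\begin{theorem}\label{thm:up}
Suppose that $\tau_k\to\infty$. There are an algorithm and a constant $C=C(n,d)=O((n+d)^5)$ such that, whenever Assumptions~\ref{a:noise}--\ref{a:f} hold, almost surely every agent satisfies
\[
\lim_{t\to\infty}x_i(t)=\xo\qquad\text{and}\qquad
\limsup_{t\to\infty}\sqrt{\tau(t)}\,\big(f(x_i(t))-f^\star\big)\le CL .
\]
If also $f(x)-f^\star\ge\mu\|x-\xo\|^2$ near $\xo$ for some $\mu>0$, then almost surely
\[
\limsup_{t\to\infty}\sqrt{\tau(t)}\,\|x_i(t)-\xo\|\le C .
\]
\end{theorem}

\begin{theorem}\label{thm:low}
Suppose that $r_1>0$ and $\eta_k\le1/3$ for all $k$. Let $\varphi$ be convex and $L$-Lipschitz with unique minimizer $0$. Let the noise vectors be independent, with law $\mathcal N(0,\gamma_kI/d)$ in window $k$. For every algorithm there are $\theta\in[0,1]^d$ and deterministic symmetric matrices $W(t)$ satisfying Assumption~\ref{a:graph} such that, for $f_1=\varphi(\cdot-\theta)$ and $f_2=\dots=f_n=0$, the following holds almost surely.
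\begin{enumerate}[(a)]
\item If $\tau_k\to\infty$, then $\limsup_{t\to\infty}\sqrt{\tau(t)}\,\max_i\|x_i(t)-\theta\|\ge1/4$.
\item If $\sup_k\tau_k<\infty$, then the states do not all converge to the minimizer $\theta$.
\end{enumerate}
\end{theorem}

Relabel the agents so that $r_1\ge1/n$, and take $\varphi=L\|\cdot\|$. Then part~(a) gives the lower bound $L/(4n)$ for the normalized gap of the worst agent. Since $\varphi$ may also be smooth and quadratic near $0$, both rates in Theorem~\ref{thm:up} are optimal.

\begin{prop}\label{prop}
Let Assumption~\ref{a:f} hold, and let Assumption~\ref{a:noise} hold with a constant bound $\gamma$. Suppose that the nonzero entries of $W(t)$ are at least $\eta$, and that the union of the graphs of any $B$ consecutive matrices is strongly connected.
\begin{enumerate}[(a)]
\item There is an algorithm, depending on $B,\eta,\gamma$, for which almost surely $x_i(t)\to\xo$ for all $i$ and
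\[
\limsup_{t\to\infty}\sqrt t\,\max_i\big(f(x_i(t))-f^\star\big)\le C\,\frac{LB\sqrt\gamma}{\eta}.
\]
\item If $\eta\le1/3$ and $r$ is uniform, every algorithm has an instance of this kind, with symmetric matrices, on which this upper limit is almost surely at least $LB\sqrt\gamma/(8n\eta)$.
\item For every nondecreasing $\psi(t)\to\infty$, there is an algorithm that does not depend on $B,\eta,\gamma$ and for which almost surely $x_i(t)\to\xo$ and $f(x_i(t))-f^\star=o(\psi(t)/\sqrt t)$ for all $i$.
\end{enumerate}
\end{prop}

\begin{remark}
The matrices in (b) are doubly stochastic and fixed in advance, while those in (a) may be unbalanced and adaptive. Thus the common eigenvector assumed in~\cite{RTM,RGTM} does not improve the optimal order.
\end{remark}

\begin{remark}
Let $\eta_k\le1/3$ and $\gamma_k$ be constant, and let the window containing round $t$ have length of order $t^a$, where $0\le a<1$. The optimal rate is $t^{a-1/2}$ for $a<1/2$ and $(\ln t)^{-1/2}$ for $a=1/2$. For $a>1/2$, no algorithm converges on all instances. The critical exponent $1/2$ was found for linear consensus protocols in~\cite{CWCY}.
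\end{remark}

\begin{remark}
Theorem~\ref{thm:up} describes a limit of the model. Its algorithm is not the recursion~\eqref{eq:tts}, its transient is long, and we claim no bound in expectation. Theorem~\ref{thm:low} relies on the fact that, in~\eqref{eq:obs}, the transmitted vector is the decision itself.
\end{remark}

\section{The Preliminaries}\label{sec:pre}

We first turn the observations into a binary channel. A \emph{slot} is a deterministic block of consecutive windows, which we take late enough for Assumptions~\ref{a:noise} and~\ref{a:graph} to hold. Its \emph{length} $\sigma$ is the sum of its $\kappa_k$, and its \emph{resolution} is $h=8n^2/\sqrt\sigma$. Suppose that each agent $j$ holds one state $x_j$ throughout the slot. Agent $i$ computes
\begin{equation}\label{eq:Z}
Z_i=\frac1\sigma\sum_k\frac{\eta_k}{\gamma_kB_k}\sum_{t\in I_k}(\hat x_i(t)-x_i)=\sum_ja_{ij}(x_j-x_i)+\xi_i ,
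\end{equation}
where $k$ runs over the slot, and $a_{ij}$ and $\xi_i$ are the same weighted sums of $W_{ij}(t)$ and $e_i(t)$. The $a_{ij}$ are nonnegative, and $\sum_ja_{ij}$ equals the known number $\bar a=\sigma^{-1}\sum_k\eta_k/\gamma_k$. Agent $i$ \emph{fires} if $\|Z_i\|\ge h/(2n)$. The slot is \emph{clean} if $\|\xi_i\|<h/(2n)$ for all $i$.

\begin{lemma}\label{l:slot}
\begin{enumerate}[(a)]
\item Every nonempty $S\subsetneq[n]$ contains an $i$ with $\sum_{j\notin S}a_{ij}\ge1/n$.
\item Given the history before the slot, $\E\|\xi_i\|^2\le1/\sigma$, and the slot is clean with probability at least $1-1/(16n)$.
\item Let the slot be clean. If all states are equal, nobody fires. If, for a unit vector $u$ and a nonempty $S\subsetneq[n]$, the numbers $\ip{u}{x_j}$ equal $c$ on $S$ and are at least $c+h$ outside $S$, then some agent in $S$ fires.
\end{enumerate}
\end{lemma}

A \emph{poll} computes the OR of the agents' input bits in $n-1$ slots. In each slot it uses two commonly known points, \emph{off} and \emph{on}, whose distance is at least the resolution. Agents with input $1$ start on, and the others start off. An agent that fires is on from the end of that slot. The output of an agent is whether it is on at the end.

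Suppose that all the slots are clean. By Lemma~\ref{l:slot}(c), either nobody is ever on, or the number of agents that are on grows in each slot until it reaches $n$. Hence all outputs are correct with conditional probability at least $15/16$. An \emph{$m$-fold poll} takes the majority of $m$ repetitions. By the Azuma--Hoeffding inequality, the conditional probability that it errs at some agent is at most
\begin{equation}\label{eq:poll}
\exp\big(-2m(7/16)^2\big)\le e^{-m/3}.
\end{equation}
An agent broadcasts a bit by a poll in which all other inputs are $0$.

Repeating every poll would cost an unbounded factor in the rate, which the next lemma avoids. A \emph{protocol} assigns to each finite binary string a publicly known speaker and a bit that this speaker can evaluate privately. Its \emph{transcript} is obtained from the empty string by appending these bits one after another.

\begin{lemma}\label{l:sim}
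There is an absolute constant $c_0$ with the following property. For any protocol and $P\ge1$, all agents can learn the first $P$ bits of the transcript with probability at least $1-1/P$. They use a fixed timetable of at most $c_0P$ polls and $4P$ pauses, and each agent evaluates at most one bit in each pause.
\end{lemma}

The last lemma is a cutting-plane method that needs only a bounded number of bits from each cut.

\begin{lemma}\label{l:cut}
Let $D_0\subset\R^N$ be a ball with center $z_1$ and radius $R$, and let $0<\delta<R$. There is a deterministic rule that receives nonzero vectors $a_1,a_2,\dots$ one at a time and produces points $z_2,z_3,\dots$ as follows. The vector $a_k$ is given a label of $O(N\ln(2N))$ bits, which depends only on $a_k$ and the earlier labels. The point $z_{k+1}$ depends only on the first $k$ labels. For $K=\lfloor14N^2\ln(R/\delta)\rfloor+1$, the set
\[
\{z\in D_0:\ip{a_k}{z-z_k}\le0\ \text{ for all }k\le K\}
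\]
contains no ball of radius $\delta$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:up}}\label{sec:up}

The algorithm runs in stages of three phases. The first two phases improve a common base point, and the third makes sure that the next base point is again common. We describe and analyze each phase, and then combine the stages.

\subsection{The Timetable}

Let $U_s=\exp((19/16)^s)$, so that $U_{s+1}^{16}=U_s^{19}$. Stage $s$ consists of the windows with $U_s^{16}<\tau_k\le U_s^{19}$. Within one stage we drop the index $s$ and put
\[
p=\ln U,\qquad \epsilon=U^{-12},\qquad \delta=\epsilon^2,\qquad \rho_j=2^jU^{-17/2},\qquad F(x)=f(x)+\epsilon\|x\|^2 .
\]
Let $J$ be the least integer with $\rho_J\ge2p$. Phases 1, 2 and 3 occupy the clock intervals $(U^{16},U^{17}]$, $(U^{17},U^{18}]$ and $(U^{18},U^{19}]$.

The intervals of Phases 1 and 3 are each divided into $\lceil Qp\rceil$ pieces with endpoints in geometric progression. The constant $Q=Q(n,d)\ge201d$ is fixed below. The windows whose $\tau_k$ lies in a piece $(V',V]$ form a slot of length at least $V-V'-\bar\kappa$. Since $V'/V\to e^{-1/Q}$, this length is at least $V/(2Q)$ for large $s$. Thus, at every round $t$ of such a slot,
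\begin{equation}\label{eq:res}
\sigma\ge\frac{\tau(t)}{2Q}\qquad\text{and}\qquad h\le\frac{8n^2\sqrt{2Q}}{\sqrt{\tau(t)}} .
\end{equation}

Agent $i$ enters a stage with a \emph{base point} $b_i\in\Ball(0,p)$, which it holds whenever no other state is prescribed. The operations below fit into their phases from some stage on, and this stage depends only on $n,d,\bar\kappa$. Until then, all agents hold the base point $0$.

The timetable is deterministic. Each agent follows it using its own base point and the bits that it has decoded, and replaces missing or invalid messages by defaults. The algorithm is therefore well defined after errors.

From now on $s$ is large. Unless stated otherwise, the constants in $O(\cdot)$ may depend on $n,d,\bar\kappa,L$ and $\|\xo\|$, but not on $s$ or on the sample path. In Sections~\ref{sec:ph1} and~\ref{sec:ph2} we assume that all agents have the same base point $b$. All balls $\Ball(b,\rho_j)$ with $j\le J$ lie in $\Ball(0,5p)$, where the subgradients of $F$ have norm at most $L+1$. Our aim is to compute common points $y_j$ with
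\begin{equation}\label{eq:yj}
y_j\in\Ball(b,\rho_j),\qquad F(y_j)\le\min_{\Ball(b,\rho_j)}F+O(\delta).
\end{equation}

\subsection{Minimization Near the Base Point}\label{sec:ph1}

Phase 1 computes $y_0$ using $O(p)$ bits. Let $\phi_i(x)=r_i(f_i(x)-f_i(b))$ and $M=\lceil\rho_0/\delta\rceil=\lceil U^{31/2}\rceil$. For $x\in\Ball(b,\rho_0)$, agent $i$ can move along the segment $[b,x]$ for $M+1$ rounds and obtain $g_i(x)$ together with
\[
\tilde\phi_i(x)=\frac{r_i}{M}\sum_{m=0}^{M-1}\Big\langle g_i\Big(b+\frac mM(x-b)\Big),x-b\Big\rangle .
\]
By convexity, the increment of $f_i$ over each piece of the segment lies between its linearizations at the two ends. The differences of these bounds telescope, so
\begin{equation}\label{eq:riem}
\tilde\phi_i(x)\le\phi_i(x)\le\tilde\phi_i(x)+2r_iL\delta .
\end{equation}

We apply Lemma~\ref{l:cut} in the space of points $z=(x,v)\in\R^d\times\R^n$, with $D_0$ the unit ball around $(b,0)$. Put $H(z)=\sum_iv_i+\epsilon\|x\|^2$. At $z_k=(x,v)$, the cut is chosen as follows.
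\begin{enumerate}[(i)]
\item If $\|x-b\|>\rho_0$, then $a_k=(x-b,0)$.
\item Otherwise, each agent announces whether $\tilde\phi_i(x)>v_i$. If some agent does, let $i$ be the first. Then $a_k$ has $x$-part $r_ig_i(x)$, entry $-1$ at $v_i$ and zeros elsewhere, and agent $i$ announces its label.
\item If no agent does, $z_k$ is \emph{accepted} and $a_k=\nabla H(z_k)$.
\end{enumerate}
After $K$ steps, $y_0$ is the $x$-part of the accepted point with the least value of $H$.

To prove~\eqref{eq:yj}, fix $x\in\Ball(b,\rho_0)$ and let $x'=x+(\delta/\rho_0)(b-x)$. Then $\|x'-x\|\le\delta$ and $\Ball(x',\delta)\subset\Ball(b,\rho_0)$. Let $D$ be the ball of radius $\delta$ around $\big(x',(\phi_i(x')+(L+1)\delta)_{i}\big)$. It lies in $D_0$, and each $(x'',v'')\in D$ satisfies $\|x''-b\|\le\rho_0$ and $\phi_i(x'')\le v''_i$ for all $i$.

Cuts of type (i) therefore remove no point of $D$. Neither do cuts of type (ii), by the subgradient inequality and the first inequality in~\eqref{eq:riem}. Lemma~\ref{l:cut} now gives an accepted $z_k$ and a point $z\in D$ with $\ip{\nabla H(z_k)}{z-z_k}>0$. Since $H$ is convex,
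\[
H(z_k)<H(z)\le F(x)-f(b)+O(\delta).
\]
The choice of $y_0$ and the second inequality in~\eqref{eq:riem} give $F(y_0)-f(b)\le H(z_k)+2L\delta$. This proves~\eqref{eq:yj} for $j=0$.

Give each step $n$ flag bits and one label field. Unused bits, and all bits after step $K$, are zeros spoken by agent 1. We obtain a protocol whose first $P$ bits determine $y_0$, where
\[
p\le P\le c_1(n+d)^3\ln(n+d)\,p
\]
for an absolute constant $c_1$. We run it by Lemma~\ref{l:sim}, with off point $b$ and on point $b+hu_1$ in a slot of resolution $h$. Each pause takes one slot. By~\eqref{eq:res}, that slot contains at least $U^{16}/(2Q\bar\kappa)\ge M+1$ rounds, which is enough to evaluate a bit. At most $(nc_0+4)P$ slots are used, so we may fix
\[
Q=\max\{201d,\ (nc_0+4)c_1(n+d)^3\ln(n+d)\}.
\]
Phase 1 fails with conditional probability at most $1/p$. Its states are within $\max\{h,\rho_0\}$ of $b$, and $\rho_0\le\tau(t)^{-1/2}$ throughout the phase.

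\subsection{Minimization Away from the Base Point}\label{sec:ph2}

Phase 2 has levels $j=1,\dots,J$. If $\|y_{j-1}-b\|\le\rho_{j-1}/2$, the agents stop and hold $b$ for the rest of the phase. Otherwise they compute $y_j$, using off point $b$ and on point $y_{j-1}$. These points are more than $\rho_j/4$ apart. Each slot of level $j$ is a shortest block of windows of length at least $(32n^2/\rho_j)^2$, so its resolution is at most $\rho_j/4$. All polls are $\lceil60p\rceil$-fold, and by~\eqref{eq:poll} each errs with probability at most $U^{-20}$. We first suppose that none errs.

In a \emph{joint query} at a common point $w$, all agents hold $w$ for one window. They then broadcast in turn the vectors $r_ig_i(w)$, rounded to $\delta^2\Z^d\cap\Ball(0,p)$. This takes $O(p)$ bits. Adding these vectors and $2\epsilon w$, the agents obtain a common vector $\tilde g(w)$ within $O(\delta^2)$ of a subgradient of $F$ at $w$.

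We apply Lemma~\ref{l:cut} in $\R^d$ with $D_0=\Ball(b,\rho_j)$. If $z_k\notin D_0$, we take $a_k=z_k-b$. Let $\mathcal K$ be the set of the other indices; it contains $1$. For $k\in\mathcal K$, the point $z_k$ may be a poor decision, so the agents approach it gradually. With $m=\lceil\rho_jU^9\rceil$, they make joint queries at
\[
b+\frac lm(z_k-b),\qquad l=0,1,\dots,m .
\]
They halt at the first point $w$ with $\ip{\tilde g(w)}{z_k-b}\ge0$, or at $z_k$ if there is none. Call the halting point $w_k$ and put $\tilde g_k=\tilde g(w_k)$. In both cases
\begin{equation}\label{eq:halt}
\ip{\tilde g_k}{z_k-w_k}\ge0 .
\end{equation}
We take $a_k=\tilde g_k$, or $a_k=u_1$ if $\tilde g_k=0$.

We claim that, uniformly in $x\in D_0$,
\begin{equation}\label{eq:cert}
\min_{k\in\mathcal K}\ip{\tilde g_k}{w_k-x}\le O(\delta).
\end{equation}
This is clear if some $\tilde g_k$ vanishes. Otherwise, choose a ball of radius $\delta$ inside $D_0\cap\Ball(x,2\delta)$, as in Section~\ref{sec:ph1}. Cuts with $k\notin\mathcal K$ remove no point of $D_0$. By Lemma~\ref{l:cut}, some point $x''$ of this ball and some $k\in\mathcal K$ satisfy $\ip{\tilde g_k}{x''-z_k}>0$. Together with~\eqref{eq:halt}, this gives
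\[
\ip{\tilde g_k}{w_k-x}\le\ip{\tilde g_k}{z_k-x}\le\ip{\tilde g_k}{x''-x}\le2\delta\|\tilde g_k\|,
\]
which proves the claim.

All agents know the pairs $(w_k,\tilde g_k)$. They select a probability vector $\lambda$ on $\mathcal K$ that minimizes
\[
\max_{x\in D_0}\sum_{k\in\mathcal K}\lambda_k\ip{\tilde g_k}{w_k-x},
\]
and put $y_j=\sum_k\lambda_kw_k$. By~\eqref{eq:cert} and the minimax theorem for bilinear functions on compact convex sets, the minimum is at most $O(\delta)$. For $x\in D_0$, convexity gives
\[
F(y_j)-F(x)\le\sum_k\lambda_k\ip{\tilde g_k}{w_k-x}+O(\delta^2p)\le O(\delta),
\]
which is~\eqref{eq:yj}.

Next we check that the states of this phase are good decisions. The on point satisfies $F(y_{j-1})\le F(b)+O(\delta)$ by~\eqref{eq:yj}. A point $w$ at which a walk does not halt satisfies
\[
F(w)-F(b)\le\ip{\tilde g(w)}{w-b}+O(\delta^2p)\le O(\delta).
\]
A halting point either equals $b$ or is within $U^{-9}\le\tau(t)^{-1/2}$ of such a point. Let $y_{j^*}$ be the last of the points $y_0,y_1,\dots$ that is computed. Then every state of Phase 2 is within $\tau(t)^{-1/2}$ of the set
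\begin{equation}\label{eq:safe}
\mathcal S_s=\{x\in\Ball(b,\rho_{j^*}):F(x)\le F(b)+c_2\delta\},
\end{equation}
for a suitable constant $c_2>0$ independent of $s$.

It remains to count the time and the errors. At level $j$ we reserve $m+1=O(\rho_jU^9)$ joint queries for each of the $K=O(p)$ steps. A joint query advances the clock by $O(p^2(1+\rho_j^{-2}))$. The total is
\[
O\Big(p^3U^9\sum_{j=1}^J(\rho_j+\rho_j^{-1})\Big)=O(p^3U^{35/2})=o(U^{18}),
\]
with constants that depend only on $n,d,\bar\kappa$. Hence all levels fit into Phase 2. There are $O(p^3U^9)$ repeated polls, so the conditional probability that one errs is $O(p^3U^{-11})\le1/p$.

\subsection{Recovery from Errors}\label{sec:ph3}

Let $\Gamma=\delta\Z^d\cap\Ball(0,p)$. Each agent rounds the last point that it computed to the nearest point $b_i'\in\Gamma$, its \emph{candidate}. In this subsection, both the base points and the candidates may differ between agents.

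Put $m=\lceil200dp\rceil$. We have $|\Gamma|\le e^{25dp}\le e^{m/8}$. A Hamming ball of radius $m/4$ in $\{0,1\}^m$ has at most $2^me^{-m/8}$ points. A greedy choice therefore gives a map $\chi:\Gamma\to\{0,1\}^m$ whose values at distinct points differ in at least $m/4$ positions. Phase 3 uses $m+n-1\le Qp$ slots.

In slot $l\le m$, of resolution $h$, agent $i$ holds
\begin{equation}\label{eq:cmp}
q(b_i)+h\,\chi_l(b_i')\,u_1,
\end{equation}
where $q(b_i)$ is the point of $2h\Z^d$ nearest to $b_i$. It becomes \emph{alarmed} if it fires in more than $m/(8n)$ of these slots. By Lemma~\ref{l:slot}(b) and the Azuma--Hoeffding inequality, at most $m/(8n)$ of the slots are unclean, except with conditional probability at most $e^{-m/(128n^2)}$. Assume that this is so.

If the base points agree and the candidates agree, nobody fires in a clean slot, and nobody becomes alarmed. Suppose instead that two candidates differ. The states~\eqref{eq:cmp} lie in $h\Z^d$, and different code bits give first coordinates of different parity. Thus the states are not all equal in at least $m/4-m/(8n)>m/8$ clean slots. In each of them, apply Lemma~\ref{l:slot}(c) to a coordinate in which the states differ, with $S$ the set of agents at which it is smallest. Somebody fires in each such slot, so some agent becomes alarmed.

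The next $n-1$ slots spread the alarm. An unalarmed agent holds $b_i$, and an alarmed agent holds $Au_1$, where $A=p+n(4p\bar a+3)$. An unalarmed agent becomes alarmed if $\ip{u_1}{Z_i}>2p\bar a+1$. By Lemma~\ref{l:slot}(b) and~\eqref{eq:res}, all $\|\xi_i\|$ in these slots are at most $1$, except with conditional probability $O(U^{-18})$. Assume this as well.

If nobody is alarmed, then $\|b_j-b_i\|\le2p$ and~\eqref{eq:Z} show that nobody becomes alarmed. If some but not all agents are alarmed, Lemma~\ref{l:slot}(a) gives an unalarmed agent $i$ with
\[
\ip{u_1}{Z_i}\ge\frac{A-p}{n}-2p\bar a-1=2p\bar a+2 .
\]
Hence, at the end, either everybody or nobody is alarmed.

The next base point of agent $i$ is $0$ if it is alarmed, and $b_i'$ otherwise. We have shown that, whatever the earlier history, the following two statements hold with conditional probability at least $1-1/p$.
\begin{enumerate}[(R1)]
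\item The next base points agree.
\item If the current base points agree and the candidates agree, then the candidate is adopted, and every state of Phase 3 is within $(\sqrt d+1)h$ of the current base point.
\end{enumerate}

\subsection{Almost Sure Convergence and Its Rate}

Call a stage \emph{bad} if (R1) or (R2) fails, or if it starts with a common base point and Phase 1 or 2 fails. For large $s$, stage $s$ is bad with probability at most $3/p_s=3(16/19)^s$. By the Borel--Cantelli lemma, almost surely only finitely many stages are bad. Fix such a sample path. By (R1), all late stages start with a common base point, so the preceding analysis applies to each of them.

We first show that the base points converge. Define
\[
\mathcal N_s=\{x:F_s(x)\le F_s(\xo)+\epsilon_s/U_s\},\qquad \omega_s=\sup_{x\in\mathcal N_s}\|x-\xo\| .
\]
Every $x\in\mathcal N_s$ satisfies
\begin{equation}\label{eq:N}
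f(x)-f^\star\le\epsilon_s(\|\xo\|^2+1)\qquad\text{and}\qquad\|x\|^2\le\|\xo\|^2+1/U_s .
\end{equation}
A sequence with $s$th term in $\mathcal N_s$ is thus bounded, and each of its cluster points is a minimizer of norm at most $\|\xo\|$. Such a point equals $\xo$, so $\omega_s\to0$.

Consider a late stage and put $y=y_{j^*}$. We claim that
\begin{equation}\label{eq:glob}
F(y)-F(\xo)\le O(\delta)\Big(1+\frac{\|y-\xo\|}{\rho_0}\Big).
\end{equation}
If $j^*=J$, this follows from~\eqref{eq:yj}, since $\xo\in\Ball(b,\rho_J)$. Otherwise $\|y-b\|\le\rho_{j^*}/2$. For $\vartheta=\rho_0/(\rho_0+2\|y-\xo\|)$, the point $y+\vartheta(\xo-y)$ then lies in $\Ball(b,\rho_{j^*})$. By~\eqref{eq:yj} and convexity, $\vartheta(F(y)-F(\xo))\le O(\delta)$, which proves the claim.

The right side of~\eqref{eq:glob} is $O(pU^{-31/2})=o(\epsilon/U)$, so $y\in\mathcal N_s$. In particular $\|y\|=O(1)$, and rounding to $\Gamma$ moves $y$ by $O(\delta)$. Hence the next base point also satisfies~\eqref{eq:glob} and lies in $\mathcal N_s$.

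Now let $b\in\mathcal N_{s-1}$ be the base point of stage $s$. Since $b\in\mathcal S_s$, the three phases and~\eqref{eq:res} give
\begin{equation}\label{eq:near}
\operatorname{dist}(x_i(t),\mathcal S_s)\le\frac{C}{\sqrt{\tau(t)}},\qquad C=8n^2(\sqrt d+1)\sqrt{2Q},
\end{equation}
at every round of the stage. This $C$ is at most an absolute constant times $(n+d)^5$.

Suppose that $y_j$ is computed and $\rho_j\ge2(\omega_{s-1}+\omega_s)$. Then $\xo\in\Ball(b,\rho_j)$, so $y_j\in\mathcal N_s$ by~\eqref{eq:yj}. It follows that $\|y_j-b\|\le\rho_j/2$, and no further level is run. Therefore
\[
\rho_{j^*}\le\max\{\rho_0,\,4(\omega_{s-1}+\omega_s)\}\to0 .
\]
The sets $\mathcal S_s$ thus shrink to $\xo$, and~\eqref{eq:near} gives $x_i(t)\to\xo$.

For $x\in\mathcal S_s$, equations~\eqref{eq:safe} and~\eqref{eq:N} give
\[
f(x)-f^\star\le f(b)-f^\star+\epsilon_s\|b\|^2+c_2\delta_s=O(\epsilon_{s-1}).
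\]
Throughout stage $s$ we have
\begin{equation}\label{eq:small}
\epsilon_{s-1}\sqrt{\tau(t)}\le U_s^{-192/19}\,U_s^{19/2}\to0 .
\end{equation}
Since $f$ is $L$-Lipschitz,~\eqref{eq:near} now yields the bound on the optimality gap.

Finally, assume the quadratic growth condition, and let the constants depend on $\mu$ too. Write $\epsilon'=\epsilon_{s-1}$. Inequality~\eqref{eq:glob} for stage $s-1$, where $\delta/\rho_0\le\epsilon'$, gives
\[
\mu\|b-\xo\|^2\le f(b)-f^\star=O\big(\epsilon'^2+\epsilon'\|b-\xo\|\big).
\]
Hence $\|b-\xo\|=O(\epsilon')$ and $f(b)-f^\star=O(\epsilon'^2)$. For $x\in\mathcal S_s$ we get
\[
\mu\|x-\xo\|^2\le f(b)-f^\star+O(\epsilon_s\|x-b\|+\delta_s)=O\big(\epsilon'^2+\epsilon'\|x-\xo\|\big),
\]
so $\|x-\xo\|=O(\epsilon')$. The last assertion follows from~\eqref{eq:near} and~\eqref{eq:small}. \done

\section{Proof of Theorem~\ref{thm:low}}\label{sec:low}

We choose the instance at random and compare it with a network in which agent 1 is cut off. Let $W_k^1=I-\eta_k\mathcal L$, where $\mathcal L$ is the Laplacian of the path $1,2,\dots,n$. Define $W_k^0$ in the same way, with the edge $\{1,2\}$ deleted. Both matrices are symmetric and stochastic, and their nonzero entries are at least $\eta_k$.

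Let $\theta$ be uniform on $[0,1]^d$ and let $T_k$ be uniform on $I_k$. These variables are independent of each other, the coins and the noise. Agent 1 uses the translate by $\theta$ of a fixed Borel selection of $\partial\varphi$. Under the law $\PP$, the matrix in window $k$ is $W_k^1$ at round $T_k$ and $W_k^0$ at all other rounds. Assumption~\ref{a:graph} then holds for every choice of the $T_k$.

Under the law $\QQ$, the matrix is $W_k^0$ throughout window $k$. The states of agents $2,\dots,n$ are then independent of $\theta$, so
\begin{equation}\label{eq:Q}
\QQ(\|x_2(t)-\theta\|\le\varepsilon)\le(2\varepsilon)^d\qquad\text{for all }t\text{ and }\varepsilon>0 .
\end{equation}

Put $D_k=\max_{t\in I_k}\max_i\|x_i(t)-\theta\|$. Let $\varepsilon_k\to0$ be a positive deterministic sequence such that, for some $c>8$,
\begin{equation}\label{eq:env}
\lim_{K\to\infty}\varepsilon_K\exp\Big(c\sum_{k\le K}\kappa_k\varepsilon_k^2\Big)=0 .
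\end{equation}
We claim that, $\PP$-almost surely, $D_k>\varepsilon_k$ for infinitely many $k$.

Let $X(t)$ and $\hat X(t)$ be the matrices with rows $x_i(t)$ and $\hat x_i(t)$. Let $\mathcal G_t$ be generated by $\theta$, all coins, and $\hat X(1),\dots,\hat X(t)$. For $t\in I_k$ define
\[
N_t=\sqrt{d/\gamma_k}\,\big(\hat X(t)-W_k^0X(t)\big),\qquad
V_t=\sqrt{d/\gamma_k}\,(W_k^1-W_k^0)X(t),\qquad
\ell_t=e^{\ip{V_t}{N_t}-\|V_t\|^2/2}.
\]
The matrix $V_t$ is $\mathcal G_{t-1}$-measurable, and $\|V_t\|^2=2d\eta_k^2\|x_1(t)-x_2(t)\|^2/\gamma_k$. Under $\QQ$, the matrix $N_t$ is standard Gaussian and independent of $\mathcal G_{t-1}$. For fixed $T_1,\dots,T_K$, the likelihood ratio of the observations in the first $K$ windows is $\prod_{k\le K}\ell_{T_k}$. Averaging over the $T_k$, we find that the density of $\PP$ with respect to $\QQ$ on $\mathcal G_{\max I_K}$ is
\[
\prod_{k\le K}\Lambda_k,\qquad\text{where}\quad\Lambda_k=\frac1{B_k}\sum_{t\in I_k}\ell_t .
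\]

Define $\tilde\ell_t$ and $\tilde\Lambda_k$ by replacing $V_t$ with $0$ whenever $\|x_1(t)-x_2(t)\|>2\varepsilon_k$. Under $\QQ$, the variables $\tilde\ell_t-1$ are martingale differences. Their conditional variances are at most $e^{\nu_k}-1$, where $\nu_k=8d\eta_k^2\varepsilon_k^2/\gamma_k\to0$. By orthogonality, for all large $k$,
\begin{equation}\label{eq:chi}
\E_{\QQ}\big[\tilde\Lambda_k^2\mid\mathcal G_{\max I_{k-1}}\big]\le1+\frac{e^{\nu_k}-1}{B_k}\le\exp(cd\kappa_k\varepsilon_k^2).
\end{equation}

Fix a large $k_1$ and an integer $m$. For $K>k_1$, let $\mathcal A_K$ be the event that $\prod_{k\le k_1}\Lambda_k\le m$ and $D_k\le\varepsilon_k$ for $k_1<k\le K$. On this event, $\Lambda_k=\tilde\Lambda_k$ for $k_1<k\le K$. The Cauchy--Schwarz inequality,~\eqref{eq:Q} and~\eqref{eq:chi} give
\[
\PP(\mathcal A_K)^2\le m^2\,\QQ(\mathcal A_K)\,\E_{\QQ}\prod_{k=k_1+1}^K\tilde\Lambda_k^2
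\le m^2\Big(2\varepsilon_K\exp\Big(c\sum_{k\le K}\kappa_k\varepsilon_k^2\Big)\Big)^d .
\]
By~\eqref{eq:env}, $\PP(\bigcap_K\mathcal A_K)=0$. A union over $m$ and $k_1$ proves the claim.

For (a), let $0<a<1/4$ and $\varepsilon_k=a/\sqrt{\tau_k}$, and choose $c>8$ with $ca^2<1/2$. Since $\sum_{k\le K}\kappa_k/\tau_k\le1+\ln(\tau_K/\tau_1)$, condition~\eqref{eq:env} holds. Letting $a$ increase to $1/4$ along a sequence shows that (a) holds $\PP$-almost surely.

For (b), suppose that $D_k\to0$ with positive probability. By Egorov's theorem, there is a positive deterministic sequence $\varepsilon_k\to0$ such that, with positive probability, $D_k\le\varepsilon_k$ for all large $k$. Condition~\eqref{eq:env} holds because $\sum_k\kappa_k<\infty$, and this contradicts the claim.

In either case, Fubini's theorem shows that the conclusion holds with probability one for almost every fixed value of $(\theta,T_1,T_2,\dots)$. Any such value gives the required instance. \done

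\section{Proof of Proposition~\ref{prop}}\label{sec:prop}

In any $B$ consecutive rounds, every nonempty proper set of agents receives an edge of weight at least $\eta$ from its complement. Assumption~\ref{a:graph} therefore holds with $B_k=B$ and $\eta_k=\eta$. Since $\tau(t)\ge\eta^2t/(\gamma B^2)$, Theorem~\ref{thm:up} gives (a).

For (b), use the instance of Section~\ref{sec:low} with $\varphi=L\|\cdot\|$, $\eta_k=\eta$, $\gamma_k=\gamma$ and $B_k=\lceil B/2\rceil$. Any $B$ consecutive rounds contain a whole window, so the connectivity hypothesis holds. Here $f(x)-f^\star=(L/n)\|x-\theta\|$ and $\tau(t)\sim\eta^2t/(\gamma\lceil B/2\rceil^2)$. Theorem~\ref{thm:low}(a) gives the bound.

For (c), we may replace $\psi(t)$ by $\min\{\psi(t),\ln t\}$. Take $\eta_k=1$ and $B_k=\gamma_k=\lfloor\max\{1,\psi(k)\}^{1/2}\rfloor$. For large $k$ we have $\gamma_k\ge\gamma$ and $\eta\lfloor B_k/B\rfloor\ge1$, so Assumptions~\ref{a:noise} and~\ref{a:graph} hold. If $t\in I_k$, then $k\le t\le kB_k$. Hence, for large $t$,
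\[
\tau(t)\ge\frac{k}{B_k^2}\ge\frac{t}{B_k^3}\ge\frac{t}{\psi(t)^{3/2}}\to\infty .
\]
Theorem~\ref{thm:up} gives convergence and a gap of $O(\psi(t)^{3/4}/\sqrt t)$. \done

\section{Conclusion}\label{sec:con}

For Lipschitz convex costs, a fixed number of agents and a fixed dimension, the clock~\eqref{eq:clock} determines the best almost sure rate under imperfect state sharing. On uniformly connected networks with known noise and connectivity bounds, that rate is $t^{-1/2}$. It requires neither balanced weights nor noise moments beyond the second.

Three questions remain. The first is the correct dependence of the constant on $n$ and $d$. The second is whether the factor $\psi$ in Proposition~\ref{prop}(c) can be removed when the bounds are unknown. The third is how close to this rate an algorithm as simple as~\eqref{eq:tts} can come.

\appendix
\section*{Appendix: Proof of Preliminaries}

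{\it Proof of Lemma~\ref{l:slot}}:
Assumption~\ref{a:graph} gives $\sum_{i\in S}\sum_{j\notin S}a_{ij}\ge\sigma^{-1}\sum_k\kappa_k=1$, which implies (a). The noise terms are martingale differences, so, conditionally on the earlier history,
\[
\E\|\xi_i\|^2\le\frac1{\sigma^2}\sum_k\Big(\frac{\eta_k}{\gamma_kB_k}\Big)^2B_k\gamma_k=\frac1\sigma .
\]
Since $h/(2n)=4n/\sqrt\sigma$, Markov's inequality and a union bound give (b). For (c), equal states give $Z_i=\xi_i$. In the other case, the agent $i\in S$ provided by (a) has $\ip{u}{Z_i}\ge h/n-\|\xi_i\|>h/(2n)$. \done

\medskip
{\it Proof of Lemma~\ref{l:sim}}:
Each agent keeps a binary string, initially empty. The strings are \emph{sound} if they all equal the same prefix of the transcript. Put $\pi_j=2^{-2j-6}$. We define blocks recursively.

A block of level $0$ starts with a pause. An agent that is the next speaker according to its own string evaluates the next bit and records it; the other agents take the bit $0$. These bits are the inputs of a poll, repeated enough to err with probability at most $\pi_0$. Each agent appends its output to its string.

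In a block of level $j\ge1$, the agents save their strings, run two blocks of level $j-1$, and perform a check. At the check, the string of agent $i$ is its saved string followed by a suffix $v_i$ of at most $2^j$ bits. To a binary string $v$ associate the polynomial
\[
R_v(\zeta)=\zeta^{|v|}+\sum_{l=1}^{|v|}v(l)\,\zeta^{l-1}
\]
over the field with $2^{3j+7}$ elements. Distinct strings have distinct polynomials. Agent 1 draws $\zeta$ uniformly from this field and broadcasts $\zeta$ and $R_{v_1}(\zeta)$. Agent $i$ objects if $R_{v_i}(\zeta)$ differs from the received value. It also objects if its string disagrees with its record at a position where it was the speaker. The objections are polled, and an agent with output $1$ restores its saved string.

Each of the $6j+15$ polls of a check is repeated $O(j+1)$ times, so that their total error probability is at most $\pi_j/2$. The procedure is one block of level $H$, where $2P\le2^H<4P$. It has $2^H$ pauses and $\sum_j2^{H-j}O((j+1)^2)=O(P)$ polls, with absolute constants.

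Call a block of level $0$ \emph{faulty} if its repeated poll errs. Call a block of level $j\ge1$ faulty if a repeated poll in its own check errs, or if $R_{v_i}(\zeta)=R_{v_1}(\zeta)$ for the first $i$ with $v_i\ne v_1$. The latter event has probability at most $2^j/2^{3j+7}=\pi_j/2$. Thus a block of level $j$ is faulty with probability at most $\pi_j$, given the history before its own check or poll.

We claim that a block of level $j$ that starts sound and is not faulty also ends sound, and adds at least
\begin{equation}\label{eq:prog}
2^j-\sum2^{j'+1}
\end{equation}
bits. The sum runs over the faulty blocks inside it, and $j'$ denotes their levels. This is clear for $j=0$.

Let $j\ge1$. If the strings differ at the check, somebody objects. If they agree but are not a prefix of the transcript, the speaker of the first wrong bit objects. If they are sound, nobody objects. In each case the block ends sound and loses no bits. If one of its two children is faulty, then~\eqref{eq:prog} is nonpositive and the claim holds. Otherwise the induction hypothesis applies to both children in turn, the check passes, and their bounds add up to~\eqref{eq:prog}.

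Let $Y$ be the sum of $2^{j+1}$ over all faulty blocks, including the top one, where $j$ is the level. Order the blocks by the times of their own checks or polls. Then $Y$ is the sum of a compensator and a martingale, and the compensator and the variance of the martingale are at most
\[
\sum_{j=0}^H2^{H-j}\pi_j2^{j+1}\le\frac{2^H}{24}\qquad\text{and}\qquad\sum_{j=0}^H2^{H-j}\pi_j4^{j+1}\le\frac{2^H}{8},
\]
respectively. By Chebyshev's inequality, $Y>2^{H-1}$ has probability at most $2^{-H}\le1/P$. If $Y\le2^{H-1}$, the top block is not faulty, and it produces at least $2^{H-1}\ge P$ correct bits. \done

\medskip
{\it Proof of Lemma~\ref{l:cut}}:
Put $\beta=1/(4N)$ and $\lambda=1/(2N)$. Fix a $\beta$-net of the unit sphere with at most $(1+8N)^N$ points. We maintain ellipsoids $E_k=z_k+A_k\Ball(0,1)$ with $A_k$ invertible, starting from $E_1=D_0$. The label of $a_k$ names a net point $u$ within $\beta$ of $A_k^Ta_k/\|A_k^Ta_k\|$.

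Suppose that $z=z_k+A_kw\in E_k$ satisfies $\ip{a_k}{z-z_k}\le0$. Then $w_1=\ip{u}{w}$ lies in $[-1,\beta]$, so
\[
\|w\|^2+\lambda(w_1+1)(w_1-\beta)\le1 .
\]
Completing the square gives
\[
(1+\lambda)\Big(w_1+\frac{\lambda(1-\beta)}{2(1+\lambda)}\Big)^2+\|w-w_1u\|^2\le1+\lambda\beta+\frac{\lambda^2}{4}=1+\frac{3}{16N^2}.
\]
Let $E_{k+1}$ be the image under $w\mapsto z_k+A_kw$ of the ellipsoid defined by this inequality. It depends only on the labels. Since $\ln(1+\lambda)\ge1/(3N)$,
\[
\Big(\frac{\operatorname{vol}E_{k+1}}{\operatorname{vol}E_k}\Big)^2=\frac{(1+3/(16N^2))^N}{1+\lambda}\le\exp\Big(\frac3{16N}-\frac1{3N}\Big)\le e^{-1/(7N)} .
\]
The set in the lemma lies in $E_{K+1}$. The volume of this ellipsoid is at most $e^{-K/(14N)}\operatorname{vol}D_0<(\delta/R)^N\operatorname{vol}D_0$, so it contains no ball of radius $\delta$. \done

\end{document}
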